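# Regularized k-Discretization: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

Projecting a signal onto the vectors with at most $k$ distinct values takes polynomial time. Once a regularizer is added, existing methods alternate between subproblems and lose the guarantee of global optimality. This paper determines when the guarantee can be kept, for convex local regularizers that are unchanged by adding a constant, on grids of any dimension. If the regularizer satisfies the coarea formula, one convex denoising step followed by one 1-D clustering step is globally optimal for every $k$. In every other case the problem is strongly NP-hard, and W[1]-hard in $k$. The hard side includes Laplacian smoothing, Huber penalties and trend filtering, even on 1-D signals. For image smoothening, anisotropic total variation is solved exactly, while the usual isotropic discretization is tractable for $k=2$ and NP-hard for every fixed $k\ge3$.

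## 1. Motivation and Background

Let $\|z\|_{d0}$ be the number of distinct entries of $z\in\mathbb R^n$. Projection onto $\{\|z\|_{d0}\le k\}$ is 1-D k-means. It is solved exactly by dynamic programming [2], and now in $O(n\log n)$ operations [3]. Wang and Wang [1] propose using this constraint as a prior that can be combined with other regularizers, which leads to

$$\min_z\ E(z):=\tfrac12\|z-x\|^2+\lambda R(z)\quad\text{s.t.}\quad\|z\|_{d0}\le k.\tag{1}$$

Their image smoothening model takes $R$ to be total variation (TV) and is optimized by coordinate descent. Shen and Kang [4] studied TV with freely chosen levels earlier, using a two-step iteration. Neither method is guaranteed to reach a global minimum. We ask for which $R$ a global minimum can be found efficiently.

Much is known when the set of levels, or *palette*, is given. Every convex penalty on pairwise differences is then handled by a minimum cut [5], and the tractable cost functions on a fixed finite domain have been classified [6]. For TV and other Lovász extensions, it suffices to threshold the unconstrained solution [7–9].

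Less is known when the palette must also be chosen. Label selection is NP-hard for arbitrary data terms [10], but the data term in (1) is easy on its own. Denoising followed by k-means is an established segmentation method [11], and an iterative variant yields partial minimizers of related segmentation energies [12].

This paper gives a complete answer for convex local regularizers: the dividing line is the coarea formula. The tractable half is a short consequence of known level-set theory. The main contribution is the converse, a single reduction that works for every other such regularizer. It applies even when the unconstrained problem, the unregularized problem and the fixed-palette problem are all easy, as they are for Laplacian smoothing.

## 2. Regularized k-Discretization: Algorithm and Theory

### 2.1. The dichotomy

Signals live on the periodic grid $\Omega=(\mathbb Z/L\mathbb Z)^D$, which has $n=L^D$ pixels. Fix $D\ge1$ and a window $\mathcal W=\{0,\dots,w\}^D$, and let $L\ge2w+1$. We consider

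$$R(z)=\sum_{p\in\Omega}\varphi(z|_{p+\mathcal W}).\tag{2}$$

Call $\varphi:\mathbb R^{\mathcal W}\to\mathbb R$ *admissible* if:

- it is convex, $\varphi(0)=0$, and $\varphi(v+t\mathbf 1)=\varphi(v)$ for all $v$ and $t$;
- it grows at most polynomially, and it can be evaluated at rational points to $b$ bits of accuracy in time polynomial in $b$ and the input length.

Averaging $z$ over all translations of the grid shows that $R\ge0$. The function $\varphi$ is fixed, and the input consists of $x$, $\lambda>0$ and $k$. We say that $\varphi$ satisfies the *coarea formula* if

$$\varphi(v)=\int_{-\infty}^{\infty}\varphi(\mathbf 1_{\{v>t\}})\,dt\qquad\text{for all }v.\tag{3}$$

For convex $\varphi$, this means that $\varphi$ is the Lovász extension of a submodular set function [8, 9].

**Theorem 1.** *Let $\varphi$ be admissible.*

*(a) If $\varphi$ satisfies (3), then Algorithm 1 returns a global minimizer of (1) in polynomially many arithmetic operations.*

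*(b) Otherwise, computing the optimal value of (1) to within $n^{-2}$ is NP-hard, even when all numerators and denominators in $x$ and $\lambda$ are $n^{O(1)}$. This problem is also W[1]-hard with parameter $k$. Under the Exponential Time Hypothesis (ETH), it has no $f(k)\,n^{o(\sqrt k)}$-time algorithm for any computable $f$.*

Case (a) contains weighted sums of the terms $|z_p-z_q|$ and $(z_p-z_q)_+$, and of local oscillations $\max-\min$. Case (b) contains squared differences, Huber penalties, the trend filter $|z_{p-1}-2z_p+z_{p+1}|$, and the isotropic TV of Section 4.

### 2.2. Denoising-then-Clustering with global optimality

**Algorithm 1** Denoising-then-Clustering

```
Input: data x, weight λ, number of levels k.
1: u ← the unconstrained minimizer of E.
2: C ← an optimal set of at most k centers for 1-D k-means on the entries of u.
3: z_p ← the element of C nearest to u_p, with ties broken downward.
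4: return z
```

The optimality of thresholding for a fixed palette is known [7, 8]. What we need is the resulting value as a function of the palette. Similar decompositions are known for convex permutation-invariant penalties [13] and for isotonic regression with few pieces [14].

**Theorem 2.** *Let $R:\mathbb R^n\to\mathbb R$ be convex, vanish on constant vectors, and satisfy the coarea formula. Let $u$ be the unconstrained minimizer of $E$. For every finite nonempty $C\subset\mathbb R$,*

$$\min_{z\in C^n}E(z)=E(u)+\frac12\sum_p\operatorname{dist}(u_p,C)^2,\tag{4}$$

*and the rounding in line 3 attains the minimum.*

*Proof.* The coarea formula makes $R$ positively homogeneous. The vector $g=(x-u)/\lambda$ is a subgradient of $R$ at $u$, and the subgradient inequality at $0$ and $2u$ gives $R(u)=\langle g,u\rangle$. Hence $G(z):=R(z)-\langle g,z\rangle$ is nonnegative and $G(u)=0$. Expanding the square gives

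$$E(z)=E(u)+\tfrac12\|z-u\|^2+\lambda G(z),$$

which proves "$\ge$" in (4).

From $G(\pm\mathbf 1)\ge0$ we get $\langle g,\mathbf 1\rangle=0$, so $G$ also satisfies the coarea formula. Thus $G(u)=0$ forces $G(\mathbf 1_{\{u>t\}})=0$ for every $t$. Every upper level set of the rounded vector $z$ is an upper level set of $u$. Therefore $G(z)=0$, and equality holds. □

*Proof of Theorem 1(a).* If $\varphi$ satisfies (3), so does $R$. Minimizing (4) over $|C|\le k$ is line 2 of the algorithm. The vector $u$ is computed by $O(n)$ submodular minimizations, each taking polynomially many arithmetic operations [9]. □

The algorithm uses only the values of $\varphi$ on $\{0,1\}^{\mathcal W}$, and it runs in polynomial time if these are rational. Otherwise, convex optimization approximates $u$, and hence the optimal value, to any accuracy in polynomial time.

Identity (4) also shows that the excess energy of a palette is exactly half its excess k-means cost on $u$. Any guarantee for 1-D clustering by sampling, as in [1], therefore transfers to (1).

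## 3. Hardness Beyond the Coarea Formula: Reduction from Clique

Deciding whether a graph $\Gamma$ has a $K$-clique is NP-hard and W[1]-hard. Under ETH it has no $f(K)|\Gamma|^{o(K)}$-time algorithm [15, Chapters 13–14].

We use Marx's grid encoding of this problem [16]. Each variable $v=(i,j)\in\{1,\dots,K\}^2$ chooses an ordered pair of vertices, which must be equal if $i=j$ and adjacent otherwise. Neighbors in a row must agree in the first vertex, and neighbors in a column must agree in the second. Number the choices by $s_v\in\{0,\dots,m\}$, allowing repetitions, and let $V(s)$ count the disagreeing pairs of neighbors. Then $\min V=0$ exactly when $\Gamma$ has a $K$-clique. We may assume $K,m\ge2$.

The k-means problem for $x$ depends only on the histogram of $x$, whereas $R$ depends on how the pixels are arranged. We first design a histogram with one nearly optimal clustering for each assignment $s$. As $s_v$ increases, some pixels jump *up* to the next level, while the levels themselves drift *down*. These opposite motions let a single nonlinearity of $\varphi$ produce interactions of both signs. We then arrange the pixels so that the interactions add up to $V$.

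Throughout, $\eta>0$ is a small parameter. We write $O^*(\eta^a)$ for a quantity bounded in absolute value by $\eta^a$ times a polynomial in $K$ and $m$ that depends only on $\varphi$. At the end we set $\eta=(Km)^{-c}$ for a sufficiently large integer constant $c$. On any range of intensities of size $O^*(1)$, convexity and polynomial growth make $R$ $O^*(1)$-Lipschitz in each coordinate.

### 3.1. Extracting an interaction from the regularizer

Let $p$ be the center of the cube $\{-w,\dots,w\}^D$. For an array $y$ on this cube, let $\rho(y)$ be the sum of $\varphi$ over the windows that contain $p$.

**Lemma 3.** *Suppose $\varphi$ violates (3). Then there are a rational $\delta_0>0$, an array $y$ with entries in $\delta_0\mathbb Z$, and a pixel $q$ of the cube such that $y_q\ge y_p+2\delta_0$ and*

$$\rho(y+\delta_0e_p+\delta_0e_q)-\rho(y+\delta_0e_p)-\rho(y+\delta_0e_q)+\rho(y)\ne0.$$

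*Proof.* Suppose $\varphi$ were locally affine at every vector with distinct entries. It would then be linear on each closed cone of vectors with a given ordering. Writing $v$ as a constant plus a positive combination of the indicators of its upper level sets would give (3). So $\varphi$ fails to be locally affine at some vector with distinct entries.

Extend this vector to a signal with distinct entries on the grid of side $2w+1$. Take an open box around the signal whose coordinate intervals are pairwise disjoint. A sum of convex functions is affine only if every summand is, so $R$ is not affine on this box.

If all mixed differences in two distinct coordinates vanished on the box, then $R(z)=\sum_r\psi_r(z_r)$ there, with continuous $\psi_r$. Invariance under adding constants gives $\sum_r[\psi_r(z_r+t)-\psi_r(z_r)]=0$. Each bracket is then independent of $z_r$, so each $\psi_r$ is affine, a contradiction.

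Hence some rectangle in two coordinates has a nonzero mixed difference. By continuity we may take all coordinates rational. By subdividing, we may take the rectangle to be a square of side $\delta_0$, with all coordinates in $\delta_0\mathbb Z$. Call the pixel with the lower interval $p$ and the other one $q$. The intervals are disjoint, so $y_q\ge y_p+2\delta_0$. Only windows containing both pixels contribute to the mixed difference, so we may replace $R$ by $\rho$. □

Cut the square of Lemma 3 into $(8K)^2$ equal squares of side $\delta$. Their mixed differences add up to the original one, so we can find one whose magnitude is at least a constant times $K^{-2}$. We now measure intensities in units of $\delta$. Undoing this at the end multiplies the data by $\delta$, and multiplies $\lambda$ and all energies by $\delta^2$.

After subtracting a constant, we have an integer array $y$ with entries $O(K)$, with $y_p=0$ and $y_q=d>8K$. For $b\in\{0,1\}$ and $t\in[0,1]$,

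$$\rho(y+be_p+te_q)=\rho(y+be_p)+\rho(y+te_q)-\rho(y)+J\,b\,h(t).\tag{5}$$

Here $J$ is the mixed difference of the chosen square, $1/|J|=O^*(1)$, and (5) defines a function $h$ with $h(0)=0$ and $h(1)=1$.

**Lemma 4.** *There is an odd multiple $\beta\in(0,1)$ of $\eta/2$ such that $1/\beta$ and $1/(1-\beta)$ are $O^*(1)$, and $h'\ge1/4$ almost everywhere on $[\beta-\eta/2,\beta+\eta/2]$.*

*Proof.* The function $h$ is a difference of two convex $O^*(1)$-Lipschitz functions. So some $P=O^*(1)$ bounds both the absolute value and the total variation of its right derivative $h'$.

Cut $[0,1]$ into intervals of length $\eta$. Discard those that come within $1/(8P)$ of an endpoint, and those on whose interior $h'$ oscillates by more than $1/4$. The discarded length is at most $1/(4P)+(4P+2)\eta\le1/(2P)$. Thus $h$ gains at most $1/2$ on the discarded intervals, and some remaining interval has mean slope at least $1/2$. Take $\beta$ to be its midpoint. □

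Define

$$t(s)=\beta+\tfrac12\eta^3\big((1-\beta)m-s\big),\qquad r_l=h(t(l-1))-h(t(l))\quad(1\le l\le m).$$

Lemma 4 gives $r_l\ge\eta^3/8$ for all $l$. By testing the candidates numerically, we find in polynomial time a $\beta\in[1/(8P),1-1/(8P)]$ for which

$$\eta^3/10\le r_l\le O^*(\eta^3)\qquad\text{for all }l.\tag{6}$$

### 3.2. Storing the variables in a histogram

Set

$$B=20K^2m^2,\qquad N=20B\eta^{-3},\qquad\omega=KN.$$

Variable $v=(i,j)$ owns the *band* of intensities $[o_v,o_v+7]$, where $o_v=(i+j)d+4(i-j)$. Since $d>8K$, these offsets are positive and differ pairwise by at least 8. The optimal levels will be held near the following *anchors*.

- The *stiff* anchors are $0$, the eight integers in each band, and the integers $a+y_{p'}$ for $p'\notin\{p,q\}$ and $a\in\{o_v,o_v+2,o_v+4,o_v+5\}$.
- The *soft* anchors are $o_v+1+\beta$ and $o_v+6+\beta$.

List the anchors as $a_1<\dots<a_k$. This defines $k=\Theta(K^2)$, and consecutive anchors are at least $1/O^*(1)$ apart. Put $\varepsilon_j=\eta^4$ for stiff anchors and $\varepsilon_j=\eta^3$ for soft ones.

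Gap $j$ is the interval $[a_j,a_{j+1}]$, and it is *active* if it lies in a band. Let $\gamma_j$ be half its length if it is active, and let $\gamma_j=0$ otherwise, including for $j=0$ and $j=k$. Define

$$f_j(\tau)=\gamma_j(m-\tau)-\gamma_{j-1}\tau,\qquad c_j(\tau)=a_j+\varepsilon_jf_j(\tau),\qquad\theta_j(\tau)=\tfrac12\big(c_j(\tau)+c_{j+1}(\tau)\big).$$

For an active gap, $\theta_j$ is affine with slope $-\kappa_j$, where $\kappa_j\ge\eta^4\gamma_j$.

The signal $x$ has $n=O^*(\eta^{-7})$ pixels of two kinds.

- Each anchor $a_j$ has $\omega/\varepsilon_j$ *anchor pixels* of value $a_j$. The anchor $0$ may have more.
- For each active gap $j$ and each index $l\in\{1,\dots,m\}$, there are $\omega$ *gap pixels* of value $\theta_j(l-\tfrac12)$.

Call a partition of the pixels into $k$ classes *regular* if class $j$ contains all anchor pixels of $a_j$, and every gap pixel of gap $j$ lies in class $j$ or $j+1$. For such a partition, let $b_{jl}$ be the fraction of the index-$l$ pixels of gap $j$ that lie in class $j+1$. Set $b_{jl}=0$ for inactive gaps, and put

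$$\sigma_j=\sum_lb_{jl},\qquad F_j=\gamma_j(m-\sigma_j)-\gamma_{j-1}\sigma_{j-1},$$

$$\Delta_j=\sum_l(l-\tfrac12)b_{jl}-\tfrac12\sigma_j^2=\tfrac12\sum_lb_{jl}(1-b_{jl})+\sum_{l'<l}b_{jl}(1-b_{jl'}).\tag{7}$$

Thus $\Delta_j\ge0$, with equality exactly when $(b_{jl})_l$ has the form $(1,\dots,1,0,\dots,0)$.

**Lemma 5.** *In a regular partition, class $j$ has mean $a_j+\varepsilon_jF_j+O^*(\eta^6)$. The vector $\bar z$ of class means satisfies*

$$\frac{\|\bar z-x\|^2}{\omega}=\mathrm{const}+\sum_j\varepsilon_j\gamma_{j-1}\gamma_j(\sigma_j-\sigma_{j-1})^2+4\sum_{j\text{ active}}\gamma_j\kappa_j\Delta_j+O^*(\eta^6),\tag{8}$$

*where the constant does not depend on the partition.*

*Proof.* A class whose anchor lies outside the bands has mean $a_j$ and cost zero. Any other class has size $(\omega/\varepsilon_j)(1+O^*(\eta^3))$, and its deviations from $a_j$ sum to $\omega(F_j+O^*(\eta^3))$. This gives the mean. It also shows that the cost of the class is its sum of squared deviations from $a_j$, minus $\omega(\varepsilon_jF_j^2+O^*(\eta^6))$.

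For an active gap, put $g_j=\theta_j-a_j-\gamma_j=\frac12(\varepsilon_jf_j+\varepsilon_{j+1}f_{j+1})$. Moving an index-$l$ pixel from class $j$ to class $j+1$ changes its squared deviation from the anchor by $-4\gamma_jg_j(l-\frac12)$. Since $g_j$ has slope $-\kappa_j$,

$$\sum_lb_{jl}\,g_j(l-\tfrac12)=\int_0^{\sigma_j}g_j-\kappa_j\Delta_j.$$

This produces the last sum in (8). The remaining terms contain $-\varepsilon_j$ with coefficient

$$2\gamma_j\int_0^{\sigma_j}f_j+2\gamma_{j-1}\int_0^{\sigma_{j-1}}f_j+F_j^2=\gamma_j^2m^2-\gamma_{j-1}\gamma_j(\sigma_j-\sigma_{j-1})^2,$$

as direct expansion shows. □

Each assignment $s$ defines a regular partition: an index-$l$ gap pixel in band $v$ joins the upper class exactly when $l\le s_v$. Let $z^s$ be its vector of class means. Its entries on the pixels of band $v$ depend only on $s_v$, and all other entries equal those of $x$. By Lemma 5, the entries are as follows, up to $O^*(\eta^4)$.

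| Pixel | Value in $z^s$ |
|---|---|
| stiff anchor $a$ | $a$ |
| index $l$ in a unit gap $[a,a+1]$ of band $v$ | $a+\mathbf 1[s_v\ge l]$ |
| soft anchor $a+\beta$ of band $v$ | $a+t(s_v)$ |

Both sums in (8) vanish for these partitions. Writing $z^0$ for the all-zero assignment, we have

$$\|z^s-x\|^2=O^*(\eta^{-3}),\qquad\|z^s-x\|^2-\|z^0-x\|^2=O^*(\eta^3).\tag{9}$$

The next lemma shows that a weak regularizer can only choose among these clusterings, however the pixels are arranged.

**Lemma 6.** *Let $\lambda=\eta^8$. Let $\xi$ be supported on the gap pixels, with entries $O^*(\eta^6)$, and let $E$ be the objective (1) with data $x+\xi$. Then*

$$0\le\min_sE(z^s)-\min_{\|z\|_{d0}\le k}E(z)\le O^*(\eta^9).$$

*Proof.* Up to a constant, $E(z)=\frac12\|z-x\|^2+H(z)$, where $H(z)=\lambda R(z)-\langle\xi,z\rangle$. A constrained minimizer $z^*$ exists because $E$ is coercive and the feasible set is closed.

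*Step 1: the partition of $z^*$ is regular.* From $R\ge0$ and $E(z^*)\le E(z^0)$ we get $\|z^*-x\|^2=O^*(\eta^{-3})$. Each anchor has at least $\eta^{-6}$ pixels, so some level of $z^*$ lies within $O^*(\eta^{3/2})$ of it. This accounts for all $k$ levels.

Moving one pixel $r$ to another existing level $c$ is feasible and changes $H$ by $O^*(\eta^6)$. Hence

$$(z_r^*-x_r)^2\le(c-x_r)^2+O^*(\eta^6).\tag{10}$$

Since the anchors are $1/O^*(1)$ apart, (10) forces the partition to be regular.

*Step 2: $z^*$ is close to its vector $\bar z$ of class means.* On the range in use, $H$ is $\Lambda$-Lipschitz in the Euclidean norm, where

$$\Lambda^2=O^*(1)\,(n\lambda^2+\omega\eta^{12})=O^*(\eta^9).$$

By Pythagoras,

$$0\ge E(z^*)-E(\bar z)\ge\tfrac12\|z^*-\bar z\|^2-\Lambda\|z^*-\bar z\|\ge-\tfrac12\Lambda^2.\tag{11}$$

In particular $\|z^*-\bar z\|\le2\Lambda$, so every level is within $2\Lambda\eta^3$ of its class mean.

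*Step 3: the partition is close to that of an assignment.* Comparison with $z^0$ gives

$$\|\bar z-x\|^2\le\|z^*-x\|^2\le\|z^0-x\|^2+2\Lambda\|z^*-z^0\|\le\|z^0-x\|^2+O^*(\eta^3).$$

So both sums in (8) are $O^*(\eta^6)$. Their nonzero coefficients are at least $\eta^4/O^*(1)$. Therefore $\Delta_j=O^*(\eta^2)$, and $\sigma_j-\sigma_{j-1}=O^*(\eta)$ for consecutive active gaps.

By (7), each $(b_{jl})_l$ is within $O^*(\eta^2)$ of a vector $(1,\dots,1,0,\dots,0)$. The number of ones is the same for all gaps of band $v$. Call it $s_v$.

*Step 4: the partition equals that of $s$.* By Lemma 5 and Step 2, the levels of $z^*$ in band $v$ are $c_j(s_v)+O^*(\eta^5)$. Their midpoints are thus $\theta_j(s_v)+O^*(\eta^5)$.

The value $\theta_j(l-\frac12)$ is at distance at least $\kappa_j/2$ from $\theta_j(s_v)$, and it lies above $\theta_j(s_v)$ exactly when $l\le s_v$. A pixel on the wrong side could therefore reduce its squared error by at least $\eta^4/O^*(1)$, contradicting (10). Hence $\bar z=z^s$, and (11) completes the proof. □

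### 3.3. Encoding the constraints in the arrangement

A *patch with base $a$* is a copy of the cube of Section 3.1, filled with pixels from the histogram. Each position $p'\notin\{p,q\}$ receives an anchor pixel of value $a+y_{p'}$. The center $p$ receives a gap pixel from $[a,a+1]$. For neighboring variables $v,v'$ we use two types of patch.

| Neighbor $v'$ | Type | Base $a$ | Pixel placed at $q$ |
|---|---|---|---|
| $v+(1,0)$ | I | $o_v+4$ | gap pixel from $[o_{v'},o_{v'}+1]$ |
| $v+(1,0)$ | II | $o_v+5$ | anchor pixel of $o_{v'}+1+\beta$ |
| $v+(0,1)$ | I | $o_v$ | gap pixel from $[o_{v'}+4,o_{v'}+5]$ |
| $v+(0,1)$ | II | $o_v+2$ | anchor pixel of $o_{v'}+6+\beta$ |

Since $o_{v'}=o_v+d\pm4$, the pixel at $q$ always comes from $[a+d,a+d+1]$. Patches will be surrounded by zeros, and the *contribution* of a patch is the sum of $\varphi$ over the windows that meet it.

Call a function of $s$ *unary* if it is a sum of functions of single variables. Write $\chi_l=\mathbf 1[s_v\ge l]$ and $\chi'_{l'}=\mathbf 1[s_{v'}\ge l']$. We apply (5), using invariance under adding $a$ and the table of values of $z^s$. Up to unary terms and an error $O^*(\eta^4)$, the contributions to $R(z^s)$ are as follows.

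- A type I patch with index $l$ at $p$ and index $l'$ at $q$ contributes $J\chi_l\chi'_{l'}$.
- A type II patch with index $l$ at $p$ contributes $J\chi_l\,h(t(s_{v'}))$. Up to a unary term, this equals $-J\sum_{l'}r_{l'}\chi_l\chi'_{l'}$.

The two types have opposite signs.

*Proof of Theorem 1(b).* The indicator that $v$ and $v'$ disagree equals a unary function plus $\sum_{l,l'}V_{ll'}\chi_l\chi'_{l'}$. The coefficients $V_{ll'}$ are its mixed differences, so $|V_{ll'}|\le2$.

For each pair of neighbors, take $N$ type II patches for every $l$. For every $(l,l')$, take $n_{ll'}$ type I patches, where $n_{ll'}$ is a nonnegative integer within 1 of

$$Nr_{l'}+B\operatorname{sgn}(J)V_{ll'}.$$

By (6), this number is nonnegative and is $O^*(1)$. The total coefficient of $\chi_l\chi'_{l'}$ is $J(n_{ll'}-Nr_{l'})$, which is within $|J|$ of $B|J|V_{ll'}$.

There are $O^*(\eta^{-3})$ patches, and each gap value is used at most $\omega$ times, so the histogram has enough pixels. Put every unused pixel at the center of its own cube of zeros. Place all cubes on a grid so that no window meets two of them, and fill the rest with zeros. This defines $x$, with $\eta^{-7}\le n=O^*(\eta^{-7})$.

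The cubes holding unused pixels contribute unary terms. Rounding the numbers $n_{ll'}$ costs at most $2K^2m^2|J|=B|J|/10$ in total, and the errors of the patches add up to $O^*(\eta)$. The function $s\mapsto\|z^s-x\|^2$ is unary. Hence, for $\lambda=\eta^8$,

$$\tfrac12\|z^s-x\|^2+\lambda R(z^s)=\sum_vU_v(s_v)+\lambda B|J|\big(V(s)+\mathrm{err}(s)\big),\qquad|\mathrm{err}(s)|\le\tfrac18.\tag{12}$$

The functions $U_v$ are explicit and can be computed to any accuracy in polynomial time.

It remains to cancel them. By (9), the left side of (12) differs from its value at $s=0$ by at most

$$O^*(\eta^3)+O^*(1)\,\lambda\sqrt n\,\|z^s-z^0\|=O^*(\eta^3).$$

So all increments of $U_v$ are $O^*(\eta^3)$.

Let $\zeta_l(i)$ be the value of $z^s$ on the index-$l$ pixels of the gap $[o_v,o_v+1]$ when $s_v=i$. The $m\times m$ matrix $(\zeta_l(i)-\zeta_l(i-1))_{i,l}$ is the identity plus $O^*(\eta^4)$. Thus the system

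$$\omega\sum_l\xi_{vl}\big(\zeta_l(i)-\zeta_l(i-1)\big)=U_v(i)-U_v(i-1)\qquad(1\le i\le m)$$

has a solution with $\xi_{vl}=O^*(\eta^6)$. Compute it to within $\eta^{13}$, as multiples of $\eta^{13}$. Let $\xi$ equal $\xi_{vl}$ on the corresponding pixels and zero elsewhere. Then

$$\langle\xi,z^s\rangle=\sum_vU_v(s_v)+\mathrm{const}+O^*(\eta^{10}).$$

By (12) and Lemma 6, the optimal value of (1) with data $x+\xi$ is within $\lambda B|J|/4$ of

$$E_0+\lambda B|J|\min_sV(s),$$

where $E_0$ is computable to any accuracy in polynomial time. In the original units, the scale $\delta^2\lambda B|J|\ge\eta^8/O^*(1)$ is much larger than $n^{-2}\le\eta^{14}$. An estimate within $n^{-2}$ therefore decides whether $\min V=0$.

The construction takes time polynomial in $K$ and $m$, all its numerators and denominators are $n^{O(1)}$, and $k=\Theta(K^2)$. The three hardness statements follow from those for Clique. □

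### 3.4. A tight exponent for Laplacian smoothing

**Corollary 7.** *If an admissible $\varphi$ is a nonzero quadratic form, then under ETH the problem in Theorem 1(b) has no $f(k)\,n^{o(k)}$-time algorithm. For Laplacian smoothing, $R(z)=\sum_{p\sim q}(z_p-z_q)^2$, it can be solved in time $n^{O(k)}$.*

*Proof.* For a quadratic form, (5) holds with $h(t)=t$ and the same $J$ for every array $y$. A patch can therefore join any two bands, with zeros in its other positions.

Use $K$ variables, each choosing a vertex of $\Gamma$, and let $V$ count the pairs of nonadjacent choices. Take $o_v=8v$, and keep $0$ as the only anchor outside the bands. Join every pair $v<v'$ by the patches in the first two rows of the table in Section 3.3. Each gap value is used at most $KN=\omega$ times, so all estimates remain valid. Now $k=10K+1$, which gives the lower bound.

For Laplacian smoothing, truncation shows that the levels may be taken in $[\min x,\max x]$. Rounding them to a mesh of size $n^{-O(1)}$ costs at most $n^{-2}$. Enumerate the $n^{O(k)}$ palettes on this mesh, and solve each fixed-palette problem by a minimum cut [5]. □

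In particular, unless P = NP, Theorem 1(b) cannot be strengthened to hardness at a fixed $k$ for all $\varphi$.

## 4. Application to Image Smoothening with Total Variation

The TV-k-discrete model of [1] is (1) with a rescaled weight. That paper leaves the discretization of TV unspecified, and the choice turns out to decide the complexity. With forward differences $\partial_iz_p=z_{p+e_i}-z_p$, the two usual choices are

$$\mathrm{TV}_{\rm ani}(z)=\sum_p\big(|\partial_1z_p|+|\partial_2z_p|\big),\qquad\mathrm{TV}_{\rm iso}(z)=\sum_p\sqrt{(\partial_1z_p)^2+(\partial_2z_p)^2}.$$

**Theorem 8.**

*(a) For $\mathrm{TV}_{\rm ani}$, or weighted TV on any graph, (1) is solved exactly by one parametric maximum flow and one 1-D k-means computation. The same flow serves every $k$.*

*(b) For continuum TV on a bounded Lipschitz domain, with $x\in L^2$, an optimal $k$-level quantization of the unconstrained minimizer is a global minimizer.*

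*(c) For $\mathrm{TV}_{\rm iso}$, (1) is solvable in polynomial time for $k\le2$ and is NP-hard for every fixed $k\ge3$.*

*Proof.* Part (a) follows from Theorem 2 and the flow algorithms of [7, 8].

For (b), TV is convex and lower semicontinuous on $L^2$, and it satisfies the coarea formula. The proof of Theorem 2 gives $G(\mathbf 1_{\{u>t\}})=0$ for almost every $t$. Letting such values decrease to an arbitrary $t$ and using lower semicontinuity extends this to all $t$. So (4) holds with an integral in place of the sum. An optimal palette exists because the distribution of $u$ has a finite second moment [17].

For (c), put

$$R_\triangle(z)=\sum_p\Big[\tfrac1{\sqrt2}\big(|\partial_1z_p|+|\partial_2z_p|\big)+\big(1-\tfrac1{\sqrt2}\big)|z_{p+e_1}-z_{p+e_2}|\Big].\tag{13}$$

If the three pixels of a term take at most two values, then $(\partial_1z_p,\partial_2z_p)$ has the form $(t,0)$, $(0,t)$ or $(t,t)$. In each case the term agrees with that of $\mathrm{TV}_{\rm iso}$. For $k\le2$ we may therefore apply (a) to the graph TV $R_\triangle$, computing in $\mathbb Q(\sqrt2)$. Hardness for $k\ge3$ is proved in Appendix A. □

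### 4.1. Limitations

The lower bounds concern exact or inverse-polynomially accurate optimization, and they do not exclude constant-factor approximation. For example, $\mathrm{TV}_{\rm iso}\le\mathrm{TV}_{\rm ani}\le\sqrt2\,\mathrm{TV}_{\rm iso}$, so Theorem 8(a) gives a $\sqrt2$-approximation for the isotropic model.

The weight $\lambda$ is part of the input. For regularizers that are homogeneous of degree one, such as isotropic TV and trend filtering, rescaling $x$ gives hardness at $\lambda=1$.

Nonconvex regularizers, nonlocal regularizers and vector-valued palettes are not classified here. We also do not know whether the exponent $\sqrt k$ in Theorem 1(b) can always be raised to $k$.

## 5. Conclusion

Unless P = NP, the coarea formula is necessary and sufficient for an admissible regularizer to preserve the tractability of 1-D k-discretization. When it holds, no alternation is needed: denoising once and clustering once gives a global minimizer. When it fails, choosing the palette is at least as hard as finding a clique, even for 1-D signals.

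## A. Proof of Hardness for Isotropic Total Variation

Fix $k\ge3$ and let $R=\mathrm{TV}_{\rm iso}$. Computing the independence number $\alpha$ of a planar graph of maximum degree 3 is NP-hard [18]. Such a graph can be drawn on a grid in polynomial time, with its edges as internally disjoint grid paths [19]. Magnify the drawing by a factor of 10, and call the $n_0$ pixels on it *free*.

**The image.** On each edge of the graph, choose consecutive pixels $a$, $c=a+e_1$ and $a'=a+2e_1$ in the middle of a magnified unit segment. Give the nonfree pixel $a+e_2$ the value 1. For a vertical segment, exchange $e_1$ and $e_2$. Call the pixels $c$ *negative* and all other free pixels *positive*. The positive pixels form one connected set $T_v$ around each vertex $v$.

Away from the drawing, place separated $M\times M$ blocks with the values $-1,1,2,\dots,k-2$. Give all remaining nonfree pixels, at least $M^2$ of them, the value 0. For a binary vector $b$ on the free pixels, let $z^b$ equal $b_p$ on positive pixels, $-b_p$ on negative pixels, and the prescribed value elsewhere.

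**The binary energy.** A term of $R(z^b)$ that contains a positive pixel and no negative pixel agrees with the corresponding term of (13). Each negative pixel $c$ lies in three terms. One contains no other free pixel, and the other two are

$$\sqrt{(b_a+b_c)^2+(1-b_a)^2}\qquad\text{and}\qquad\sqrt{(b_c+b_{a'})^2+b_c^2}.$$

Their mixed differences are $C_1=2-\sqrt2$ and $-C_2$, where $C_2=1+\sqrt2-\sqrt5$. Note that $0<C_2<C_1$.

So $R(z^b)$ is a quadratic polynomial in $b$. We can choose bounded numbers $\nu_p$ such that $R(z^b)-\sum_p\nu_pb_p$ equals a constant plus

$$\Psi(b)=\sum_{\{p,p'\}}w_{pp'}|b_p-b_{p'}|+\sum_{\rm edges}\big(C_1b_ab_c+C_2(1-b_c)b_{a'}\big)-\frac{C_2}2\sum_vb_v.$$

Here $b_v$ is the variable at the pixel of vertex $v$. The weights $w_{pp'}\ge0$ join only pixels of the same $T_v$, and they equal $1/\sqrt2$ for horizontal and vertical neighbors.

Minimizing over $b_c$ turns an edge term into $C_2b_ab_{a'}$. If $b$ is not constant on $T_v$, setting it to zero there saves at least $1/\sqrt2$ and loses at most $C_2/2$. If two adjacent vertices both have value 1, setting one of their sets to zero saves at least $C_2$ and loses $C_2/2$. Hence $\min\Psi=-C_2\alpha/2$.

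**The levels.** Set $\lambda=1/M$. On a free pixel put $x_p=\pm(\frac12+\lambda\nu_p)$, with the sign of the pixel, and use the prescribed value elsewhere. Then $E(z^b)=\mathrm{const}+\lambda\Psi(b)$.

A minimizer $z^*$ of (1) has $E(z^*)\le E(z^0)=O(n_0)$. So it has a level within $O(\sqrt{n_0}/M)$ of each of the $k$ prescribed values, and it has no other level. Moving a single pixel between levels changes $\lambda R$ by $O(\lambda)$. For large $M$, each nonfree pixel therefore uses the level near its own value, and each free pixel uses one of its two adjacent levels.

Thus $z^*$ is obtained from some $z^b$ by shifting its levels. Let $t$ be the largest absolute shift. Only $O(M+n_0)$ terms of $R$ involve different levels, so

$$E(z^*)-E(z^b)\ge\tfrac12M^2t^2-O(n_0)\,t\ge-O(n_0^2/M^2).$$

Take $M$ to be a sufficiently large constant times $n_0^2$, so that this error is less than $\lambda C_2/10$. Rounding each $\nu_p$ to the nearest multiple of $1/(100n_0)$ changes $\Psi$ by at most $1/200$. Together these errors are less than $\lambda C_2/5$, while consecutive values of $\alpha$ differ in energy by $\lambda C_2/2$. The optimal value of (1) therefore determines $\alpha$. □
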